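\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbf R}
\newcommand{\Sym}{\mathbf S}
\newcommand{\lm}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dn}{\downarrow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lin}{lin}

\begin{document}
\begin{center}
{\bf METRIC SUBREGULARITY OF SPECTRAL SETS\\ AND EUCLIDEAN JORDAN ALGEBRAS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
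\end{center}

{\small\noindent{\bf Abstract.}
A basic tool in the second-order calculus of spectral functions of symmetric matrices is that the metric subregularity constraint qualification holds for every spectral set. We determine all hyperbolic polynomials whose eigenvalues have this property, with a constant that may depend on the set. They are the products, in independent variables, of determinants of simple Euclidean Jordan algebras and of cubics from one exceptional family. In particular, an irreducible hyperbolic polynomial of degree other than three has the property only if its cone is symmetric. The constant can then be chosen independently of the set. Its best value is either $1$, which characterizes Jordan determinants, or at least $3$, and $3$ is attained. As consequences, we find exactly when quadratic growth passes from symmetric functions to spectral functions, and which linear spaces of symmetric matrices containing the identity retain the constraint qualification.\par}

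\section{Introduction}

The purpose of this paper is to find the notions of eigenvalue for which the constraint qualification used in the variational analysis of spectral functions is automatic. Let $V$ be a finite-dimensional real vector space. A homogeneous polynomial $p$ of degree $d$ on $V$, normalized by $p(e)=1$, is \emph{hyperbolic} with respect to $e$ if
\[
p(x-ze)=\prod_{i=1}^d(\lm_i(x)-z)\quad\text{with real }\lm_1(x)\ge\cdots\ge\lm_d(x)
\]
for all $x\in V$. The determinant on the space $\Sym^d$ of symmetric matrices is the basic example. A function $\theta$ or a set $\Theta$ in $\R^d$ is \emph{symmetric} if it is invariant under permutations of coordinates. In this case $\theta\circ\lm$ is a \emph{spectral function} and $\lm^{-1}(\Theta)$ is a \emph{spectral set}.

The theorem of Davis \cite{da} that $\theta\circ\lm$ inherits convexity from $\theta$ was extended to all hyperbolic polynomials by Bauschke, G\"uler, Lewis and Sendov \cite{bgls}. For matrices, Mohammadi and Sarabi \cite{ms} obtained second-order results of the same kind: chain rules for parabolic subderivatives and second subderivatives, and the transfer of parabolic regularity. See \cite{dsw} for later developments. The method of \cite{ms} has two main ingredients. One is a second-order expansion of $\lm$ along parabolas. The other is the metric subregularity constraint qualification
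\begin{equation}\label{cq}
\dist\big(x,\lm^{-1}(\Theta)\big)\le\kappa\,\dist\big(\lm(x),\Theta\big),
\end{equation}
which holds in $\Sym^d$ with $\kappa=1$ for every symmetric set $\Theta$ \cite[Proposition~2.3]{dlms}. By Rellich's theorem, the first ingredient is available for every hyperbolic polynomial.

Our question is when the second one is available. General frameworks for spectral functions, such as isometric hyperbolic polynomials \cite{bgls}, Fan--Theobald--von Neumann systems \cite{go} and spectral decomposition systems \cite{bbc}, obtain an exact distance formula from their axioms. The structure theory of Eaton triples \cite{lt} starts from a group action. We assume only that \eqref{cq} holds locally, with some constant, for each closed symmetric set. We prove that this already forces the spectral theorem: \emph{$p$ is a product, in independent variables, of determinants of simple Euclidean Jordan algebras and of certain cubics with a single ray of rank-one positive elements.} If no such cubic occurs, then $\kappa=1$ works for all sets. Otherwise no $\kappa<3$ does.

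There are two difficulties. An inequality with an unknown constant supplies no algebraic identity and no symmetry. Moreover, we cannot appeal to a matrix representation of $p$, since even its cone need not be spectrahedral \cite{oa}. We use topology instead. The estimate \eqref{cq} makes the elements of rank one and trace one a compact manifold. A cohomological argument bounds the dimension of this manifold from below, and a dimension count then produces spectral decompositions and the Jordan identity.

Several ideas come from geometry. For $d=3$ and $\kappa=1$ the problem reduces to the cubic eiconal equation, solved by Cartan \cite{ca} for harmonic cubics and by Tkachev \cite{tk} in general. The use of mod $2$ cohomology is modeled on M\"unzner's work on isoparametric hypersurfaces \cite{mu}. Projection from a tangent space of the rank-one set is a device from Zak's classification of Severi and Scorza varieties \cite{za}; see \cite{ch} for their relation to Jordan algebras.

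Section~\ref{s2} collects the background. Section~\ref{s3} turns \eqref{cq} into an inequality for the gradients of eigenvalues and introduces the exceptional cubics. Section~\ref{s4} studies the rank-one elements and the derivatives of $p$ in their directions. Section~\ref{s5} proves the classification by induction on the degree and derives its consequences.

\section{Notation}\label{s2}

Throughout, $n=\dim V$, and $\R^d_\dn$ is the set of vectors with nonincreasing components. We write $\tr x=\sum_i\lm_i(x)$, which is linear in $x$, and $\rank x$ for the number of nonzero eigenvalues of $x$. Put
\[
\Lambda=\{x\mid\lm_d(x)\ge0\},\qquad \lin p=\{x\mid\lm(x)=0\}.
\]
The following facts can be found in \cite{ga,bgls,re,hl}.

\begin{Proposition}[basic properties of hyperbolic polynomials]\label{basic}\
\begin{itemize}
\item[\rm(a)] $\Lambda$ is a closed convex cone. The polynomial $p$ is hyperbolic, with the same cone, with respect to each interior point of $\Lambda$. Every $\lm_i$ is nondecreasing along the directions in $\Lambda$.
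\item[\rm(b)] $\lin p$ is the subspace of all $h$ with $p(\cdot+h)=p$. The formula $\|x\|=\|\lm(x)\|$ defines a Euclidean norm on $V/\lin p$, and $\|\lm(x)-\lm(y)\|\le\|x-y\|$.
\item[\rm(c)] $\rank x$ is the degree in $t$ of the polynomial $(y,t)\mapsto p(y+tx)$. In particular, the rank is subadditive and does not depend on the interior point $e$.
\item[\rm(d)] For $x\in\Lambda$ let $F(x)$ be the smallest face of $\Lambda$ containing $x$. If $y\in F(x)$, then $\rank y\le\rank x$, with equality exactly when $F(y)=F(x)$.
\end{itemize}
\end{Proposition}

We assume that $p$ is \emph{complete}, that is, $\lin p=\{0\}$, and we equip $V$ with the norm in (b). For an auxiliary polynomial that is not complete, our results are applied on the quotient by its lineality space. On $\Sym^d$ the norm is the Frobenius norm.

Let $\Omega$ be the set of points with $d$ distinct eigenvalues. If it is nonempty, it is the complement of a proper algebraic set, and $\lm$ is analytic on it. More generally, a symmetric polynomial in a group of eigenvalues is analytic wherever that group is separated from the other eigenvalues. For $b\in\R^d_\dn$ put
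\[
M_b=\lm^{-1}(b),\qquad O_b=\{x\mid\lm_i(x)>\lm_{i+1}(x)\text{ whenever }b_i>b_{i+1}\},\qquad A=M_{(1,0,\ldots,0)}.
\]
For an interval $I$ of at least two indices, $W_I$ denotes the set of points at which the eigenvalues with indices in $I$ are equal to each other and different from all the others. We abbreviate $S_j=W_{\{1,\ldots,j\}}$. All these sets are semialgebraic. Cohomology is taken with coefficients in $\mathbf Z/2$.

We use the following facts about a simple Euclidean Jordan algebra of rank $r\ge2$; see \cite{fk}. Its dimension is $r+m\binom r2$, where $m\ge1$ is its Peirce constant. For its determinant, $A$ is the set of primitive idempotents. This is an $m$-sphere if $r=2$, and a real, complex, quaternionic or octonionic projective space otherwise. Hence
\begin{equation}\label{proj}
\dim A=m(r-1),\qquad H^*(A)=(\mathbf Z/2)[\zeta]/(\zeta^r),\quad \deg\zeta=m.
\end{equation}
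A face of $\Lambda$ generated by an element of rank $j\ge2$ is the cone of a simple algebra of rank $j$ with the same Peirce constant. An element of $S_j$ is determined by an idempotent of rank $j$, which depends on $mj(r-j)$ parameters, by its largest eigenvalue, and by an element of the complementary subalgebra. Therefore
\begin{equation}\label{codim}
\operatorname{codim}S_j=j-1+m\tbinom j2\qquad(2\le j\le r).
\end{equation}

Returning to a general $p$, we call $c_1,\ldots,c_d$ a \emph{frame} if these elements have rank one and their sum is $e$.

\begin{Proposition}[frames and the Jordan identity]\label{frame}\
\begin{itemize}
\item[\rm(a)] A frame is orthonormal. If $x=\sum_i\alpha_ic_i$ with $\alpha_1>\cdots>\alpha_d$, then $\lm_i(x)=\alpha_i$ and $\nabla\lm_i(x)=c_i$.
\item[\rm(b)] If the union of the linear spans of all frames has nonempty interior, then $V$ is a Euclidean Jordan algebra with unit $e$ and determinant $p$.
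\end{itemize}
\end{Proposition}

\begin{proof}
By Proposition~\ref{basic}(c), $p(\sum_i\alpha_ic_i)$ is affine in each $\alpha_i$. It is homogeneous of degree $d$, so it equals $\alpha_1\cdots\alpha_d$. Thus the $\alpha_i$ are the eigenvalues of $\sum_i\alpha_ic_i$, and the frame is orthonormal. Since $\|\nabla\lm_i(x)\|\le1$ and $\la\nabla\lm_i(x),c_i\ra=1$, we obtain (a).

For (b), consider the polynomials $\tau_j=\sum_i\lm_i^j$. Define a commutative product by requiring $\la x\circ y,w\ra$ to be the symmetric trilinear form of $\tau_3$. Then $x\circ x=\frac13\nabla\tau_3(x)$, and the operators $R_x=x\circ(\cdot)$ are self-adjoint. By (a) and continuity,
\[
\tfrac1{j+1}\nabla\tau_{j+1}\Big(\sum_i\alpha_ic_i\Big)=\sum_i\alpha_i^jc_i
\]
for every frame and all $\alpha\in\R^d$. Hence $c_i\circ c_j=\delta_{ij}c_i$, and the polynomial identities
\[
e\circ x=x,\qquad (x\circ x)\circ(x\circ x)=\tfrac15\nabla\tau_5(x)
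\]
hold on an open set, and so on $V$. Differentiating the second one shows that $4R_{x\circ x}R_x$ is a Hessian. It is therefore self-adjoint, so $R_{x\circ x}$ and $R_x$ commute. This is the Jordan identity. An open set of elements has a spectral decomposition with the $d$ distinct eigenvalues $\lm_i(x)$. So the algebra has rank $d$ and determinant $p$.
\end{proof}

It is known that a gradient inequality with exponent $1/2$ implies the Morse--Bott property \cite{fe,rb}. We need a version with parameters.

\begin{Lemma}[normal form]\label{nf}
Let $\varphi(t,y)\ge0$ be analytic near $(0,y_0)\in\R^l\times\R^n$. Assume that $\varphi(0,y_0)=0$ and $\|\nabla_y\varphi\|^2\ge c\varphi$ for some $c>0$. Then there are analytic coordinates $(t,v,w)$ centered at $(0,y_0)$ in which $\varphi=\|v\|^2$.
\end{Lemma}

\begin{proof}
The Morse lemma with parameters gives coordinates with $\varphi=\|v\|^2+\psi(t,w)$ and $\nabla_w^2\psi(0,0)=0$. Setting $v=0$, we get $\psi\ge0$ and $\|\nabla_w\psi\|^2\ge c'\psi$ with $c'>0$. Fix $0<\ve<c'/2$ and a ball on which $\nabla^2_w\psi\preceq\ve I$. For $(t,w)$ close enough to the origin,
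\[
0\le\psi\big(t,w-\ve^{-1}\nabla_w\psi(t,w)\big)\le\psi(t,w)-\frac{\|\nabla_w\psi(t,w)\|^2}{2\ve}\le\Big(1-\frac{c'}{2\ve}\Big)\psi(t,w).
\]
Thus $\psi=0$ near the origin.
\end{proof}

For fixed $t$, the zero set of $\varphi(t,\cdot)$ is then a manifold whose tangent space is the kernel of the Hessian. We call $\{\|v\|=\rho,\ w=0\}$, with $\rho>0$ small, a \emph{normal sphere} of this manifold.

\section{Metric Regularity of Eigenvalue Functions}\label{s3}

In this section we replace the family of estimates \eqref{cq} by a single inequality and draw its first consequences.

\begin{Definition}[regular polynomials]
The polynomial $p$ is \emph{regular} if $\Omega\ne\emptyset$ and there is $\kappa$ such that
\begin{equation}\label{grad}
\|u\|\le\kappa\Big\|\sum_{i=1}^du_i\nabla\lm_i(x)\Big\|\quad\text{for all }x\in\Omega,\ u\in\R^d.
\end{equation}
The least such $\kappa$ is denoted by $\kappa(p)$.
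\end{Definition}

We always have $\kappa(p)\ge1$. Regularity itself does not depend on the norm in $V$.

\begin{Theorem}[uniformity of the constraint qualification]\label{unif}
The following are equivalent.
\begin{itemize}
\item[\rm(a)] For every closed symmetric set $\Theta$ and every $\bar x\in\lm^{-1}(\Theta)$, there is $\kappa$ such that \eqref{cq} holds for all $x$ near $\bar x$.
\item[\rm(b)] There is $\kappa$ such that \eqref{cq} holds for all nonempty symmetric sets $\Theta$ and all $x\in V$.
\item[\rm(c)] $p$ is regular.
\end{itemize}
In this case the least constant in {\rm(b)} is $\kappa(p)$. Moreover, for any $x\in V$ and $b\in\R^d_\dn$ there is a continuous path $\gamma:[0,1]\to V$ with
\begin{equation}\label{lift}
\gamma(0)=x,\qquad\lm(\gamma(t))=(1-t)\lm(x)+tb.
\end{equation}
\end{Theorem}

\begin{proof}
Assume (c). On $\Omega$ the derivative $D\lm$ is onto, and its Moore--Penrose inverse $D\lm^\dagger$ has norm at most $\kappa(p)$. Let $x\in\Omega$ and let $b$ be strictly decreasing. The solution of $\gamma'=D\lm(\gamma)^\dagger(b-\lm(x))$ with $\gamma(0)=x$ satisfies \eqref{lift}. It therefore stays in a compact subset of $\Omega$ and exists on $[0,1]$. Its speed is at most $\kappa(p)\|b-\lm(x)\|$. By density and the Arzel\`a--Ascoli theorem, a path with this Lipschitz constant exists for all $x$ and $b$. Sorting a vector does not increase its distance from $\lm(x)$, so (b) holds with $\kappa=\kappa(p)$. Clearly (b) implies (a).

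Now let $x\in\Omega$, $\|u\|=1$ and $\|D\lm(x)^*u\|<1/K$. For all small $\ve>0$, the vector $b=\lm(x)+\ve u$ satisfies
\begin{equation}\label{bad}
\dist(x,M_b)>K\|b-\lm(x)\|.
\end{equation}
Indeed, a point $y\in M_b$ with $\|y-x\|\le K\ve$ would give
\[
\ve=\la u,\lm(y)-\lm(x)\ra\le\big(\|D\lm(x)^*u\|+o(1)\big)K\ve<\ve.
\]
Hence no constant below $\kappa(p)$ works in (b). If $\Omega=\emptyset$, then \eqref{bad} holds for every $x$ and every strictly decreasing $b$, because $M_b=\emptyset$.

Suppose that (c) fails. By the preceding paragraph and homogeneity, for each $j\ge1$ there are $x_j$ and $b_j\in\R^d_\dn$ with
\[
\|x_j\|=1,\qquad 0<\ve_j:=\|b_j-\lm(x_j)\|\le\frac1{4j},\qquad\dist(x_j,M_{b_j})>j\ve_j.
\]
Let $\Theta$ consist of $0$ and all permutations of the vectors $4^{-j}b_j$. This set is closed and symmetric. Comparing norms shows that each point of $\lm^{-1}(\Theta)$ outside $4^{-j}M_{b_j}$ is at distance at least $4^{-j}/2$ from $4^{-j}x_j$. Thus
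\[
\dist\big(4^{-j}x_j,\lm^{-1}(\Theta)\big)\ge j4^{-j}\ve_j,\qquad\dist\big(\lm(4^{-j}x_j),\Theta\big)\le4^{-j}\ve_j,
\]
and (a) fails at $\bar x=0$.
\end{proof}

The next result reduces the classification to irreducible polynomials.

\begin{Proposition}[factors of regular polynomials]\label{split}
Let $p=p_1p_2$ with nonconstant factors and $p_1(e)=p_2(e)=1$. Then $p$ is regular if and only if both factors are regular and $V=\lin p_1\oplus\lin p_2$. In this case $\kappa(p)=\max\{\kappa(p_1),\kappa(p_2)\}$.
\end{Proposition}

\begin{proof}
Let $p$ be regular. Write the sum of the squared eigenvalues of $x$ for $p_1$ as $\la Bx,x\ra$, where $0\preceq B\preceq I$. For $\beta\in(0,1)$ and $x\in\Omega$ we have
\[
Bx-\beta x=\sum_i\beta_i\lm_i(x)\nabla\lm_i(x)\quad\text{with }\beta_i\in\{1-\beta,-\beta\}.
\]
By \eqref{grad} and continuity, $\min\{\beta,1-\beta\}\|x\|\le\kappa\|Bx-\beta x\|$ on $V$. So $B$ has no eigenvalue in $(0,1)$, and $V$ is the orthogonal sum of $\ker B=\lin p_1$ and $\ker(I-B)=\lin p_2$. Whenever $V$ splits in this way, the two factors depend on independent, mutually orthogonal variables. The remaining claims then follow from \eqref{grad}.
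\end{proof}

\begin{Proposition}[level sets of the eigenvalue function]\label{level}
Let $p$ be regular.
\begin{itemize}
\item[\rm(a)] For each $b\in\R^d_\dn$, the set $M_b$ is a nonempty compact analytic manifold and a deformation retract of $O_b$. Its tangent space is the kernel of the Hessian of $\|\lm(\cdot)-b\|^2$.
\item[\rm(b)] Each set $W_I$ is an analytic manifold.
\end{itemize}
Here different components are allowed to have different dimensions.
\end{Proposition}

\begin{proof}
If $f$ and $f\circ\lm$ are continuously differentiable, then \eqref{grad} and the density of $\Omega$ give
\begin{equation}\label{pl}
\|\nabla f(\lm(x))\|\le\kappa\|\nabla(f\circ\lm)(x)\|.
\end{equation}
The functions $f(\xi)=\|\xi-b\|^2$ and
\begin{equation}\label{var}
f_I(\xi)=\sum_{i\in I}\Big(\xi_i-\frac1{|I|}\sum_{j\in I}\xi_j\Big)^2
\end{equation}
satisfy $\|\nabla f\|^2=4f$. Their compositions with $\lm$ are analytic near $M_b$ and $W_I$, respectively. So the claims about manifolds follow from Lemma~\ref{nf}, and $M_b\ne\emptyset$ by \eqref{lift}.

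For the retraction, put $\chi(t)=t-1-\log t$ and
\[
f(\xi)=\|\xi-b\|^2+\sum_{b_i>b_j}\chi\Big(\frac{\xi_i-\xi_j}{b_i-b_j}\Big).
\]
Strong convexity gives $\|\nabla f\|^2\ge4f$. The function $h=f\circ\lm$ is analytic on $O_b$, has compact sublevel sets, and vanishes exactly on $M_b$. By \eqref{pl}, $\|\nabla h\|^2\ge4h/\kappa^2$. Its negative gradient flow therefore exists for all positive times and converges, exponentially and locally uniformly, to a retraction onto $M_b$.
\end{proof}

By Proposition~\ref{frame}(a) and the spectral theorem, the determinant of a Euclidean Jordan algebra is regular with $\kappa(p)=1$. We close the section with regular polynomials of a different kind.

\begin{Example}[unimodal cubics]\label{cubic}
Let $d=3$ and $n\ge3$. On $U=\{u\mid\tr u=0\}$ put $|u|^2=\|u\|^2/6$. Then
\begin{equation}\label{cub}
p(te+u)=t^3-3|u|^2t+2q(u),
\end{equation}
where $q$ is a cubic form with $|q(u)|\le|u|^3$. Conversely, every such $q$ on a Euclidean space gives a complete hyperbolic cubic. Define $\psi\in[0,\pi/3]$ on the sphere $S=\{|u|=1\}$ by $\cos3\psi=q$. The eigenvalues of $te+u$ are
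\[
t+2|u|\cos\big(\psi(u/|u|)+2\pi j/3\big),\qquad j=0,\pm1.
\]
In cylindrical coordinates on $V$ and $\R^3$, we see that the singular values of $D\lm$ are $1$, $1$ and $|\nabla_S\psi|$. For $\kappa\ge1$, condition \eqref{grad} thus reads
\begin{equation}\label{cubreg}
9(1-q^2)\le\kappa^2|\nabla_Sq|^2\quad\text{on }S.
\end{equation}
Also, $A$ consists of the points $(e+u)/3$ with $u\in S$ and $q(u)=1$.

We call \eqref{cub} a \emph{unimodal cubic} if $q|_S$ has exactly two critical points, both nondegenerate, with values $1$ and $-1$. Such a cubic satisfies \eqref{cubreg} for some $\kappa$, and its set $A$ is a single point. Conversely, a regular cubic for which $A$ is a single point is unimodal. Indeed, \eqref{cubreg} excludes other critical points, and Lemma~\ref{nf} applied to $1-q$ gives nondegeneracy.

A unimodal cubic has $\kappa(p)\ge3$. To see this, follow a gradient line of $\psi$. It joins two antipodal points, so its length is at least $\pi$, while $\psi$ changes by $\pi/3$. For $q(u)=u_1|u|^2$ we have $|\nabla_S\psi|=1/3$ away from the poles, and so $\kappa(p)=3$. In three variables this cubic is
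\[
\det\begin{pmatrix}t+2u_1&\sqrt{8/3}\,u_2&0\\ \sqrt{8/3}\,u_2&t-u_1&u_2/\sqrt3\\0&u_2/\sqrt3&t-u_1\end{pmatrix}.
\]
\end{Example}

\section{Rank-One Elements of Regular Polynomials}\label{s4}

This section prepares an induction on the degree. We assume throughout that $p$ is regular and $d\ge3$. For $a\in A$, Proposition~\ref{basic}(c) gives
\begin{equation}\label{aff}
p(y+ta)=p(y)+t\,p_a(y),
\end{equation}
where $p_a$ is the derivative of $p$ in the direction $a$, and $p_a(e)=\tr a=1$. For $y\in\Omega$,
\[
\frac{p_a(y-ze)}{p(y-ze)}=\sum_i\frac{\la\nabla\lm_i(y),a\ra}{\lm_i(y)-z},
\]
and the numerators are nonnegative. It follows, by density, that $p_a$ is hyperbolic with respect to $e$ and that its eigenvalues $\lm^a_i$ interlace those of $p$:
\begin{equation}\label{inter}
\lm_i(y)\ge\lm^a_i(y)\ge\lm_{i+1}(y)\quad\text{for all }y\in V.
\end{equation}
A superscript $a$ marks objects attached to $p_a$. We identify $V/\lin p_a$ with $E_a=(\lin p_a)^\perp$. We regard $M^a_b$ and $A^a$ as subsets of $E_a$, and $\Omega^a$ and $W^a_I$ as subsets of $V$.

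Let $y$ range over a bounded set and let $t\ne0$ be small. The element $y+a/t$ has one large eigenvalue, namely $\lm_1(a+ty)/t$. Let $\mu(t,y)\in\R^{d-1}_\dn$ be the vector of its other eigenvalues. By \eqref{aff}, these are the bounded roots of
\[
z\mapsto p_a(y-ze)+t\,p(y-ze).
\]
So $\mu$ extends continuously by $\mu(0,y)=\lm^a(y)$. Symmetric polynomials in a separated group of its components are analytic in $(t,y)$, also at $t=0$.

\begin{Proposition}[derivatives of regular polynomials]\label{der}
For every $a\in A$, the polynomial $p_a$ is regular and $\lin p_a=\R a\oplus T_aA$.
\end{Proposition}

\begin{proof}
Let $b\in\R^{d-1}_\dn$. For small $t>0$, Theorem~\ref{unif} gives $y_t$ with $\|y_t\|\le\kappa\|b\|$ and $\lm(a+ty_t)=(1,tb)$. Any limit point $y$ of $y_t$ as $t\dn0$ has $\lm^a(y)=b$. Hence $\Omega^a\ne\emptyset$. Inequality \eqref{grad} for $p_a$ at $y\in\Omega^a$ is the limit of \eqref{grad} at $y+a/t$.

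Next,
\[
\|\lm(a+ty)-\lm(a)\|^2=t^2\big(\la\nabla\lm_1(a),y\ra^2+\|\lm^a(y)\|^2\big)+o(t^2).
\]
By Proposition~\ref{level}(a), $T_aA=\lin p_a\cap\nabla\lm_1(a)^\perp$. It remains to note that $a\in\lin p_a$ and $\la\nabla\lm_1(a),a\ra=1$.
\end{proof}

The next result says that the multiplicity structure of $p_a$ persists for $p$ near the points $a$ and $-a$.

\begin{Proposition}[persistence of multiplicities]\label{pers}\
\begin{itemize}
\item[\rm(a)] Let $a\in A$ and $y_0\in W^a_I$. Put $I_t=I$ for $t<0$ and $I_t=I+1$ for $t>0$. There are points $y_t$ and spheres $\Sigma_t$, depending continuously on $t$ near $0$, with the following properties. The sphere $\Sigma_0$ is a normal sphere of $W^a_I$ at $y_0$. For $t\ne0$, the sphere $\Sigma_t+a/t$ is a normal sphere of $W_{I_t}$ at the point $y_t+a/t\in W_{I_t}$. In particular, the two manifolds have the same codimension at these points.
\item[\rm(b)] Let $b\in\R^{d-1}_\dn$. There are $s_0>0$ and compact manifolds $Y_s(a)\subset E_a$, forming a smooth fiber bundle over $(a,s)\in A\times[0,s_0]$, such that $Y_0(a)=M^a_b$ and, for $s>0$, the map
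\begin{equation}\label{bund}
(a,y)\mapsto\frac{a+sy}{\lm_1(a+sy)},\qquad a\in A,\ y\in Y_s(a),
\end{equation}
is a diffeomorphism onto $M_{(1,sb)}$.
\end{itemize}
\end{Proposition}

\begin{proof}
For (a), take $\varphi(t,y)=f_I(\mu(t,y))$ with $f_I$ from \eqref{var}. By \eqref{pl}, $\|\nabla_y\varphi\|^2\ge4\varphi/\kappa^2$ for $t\ne0$, and by continuity also for $t=0$. Now apply Lemma~\ref{nf}.

For (b), Proposition~\ref{der} shows that $E_a$ is the normal space at $a$ of the cone $\widehat A=\{ta\mid t>0,\ a\in A\}$. We first observe that
\begin{equation}\label{tang}
\dist\big(\nabla\lm_i(x),E_a\big)\to0\quad\text{as }\|x-a\|\to0,\ \text{for }x\in\Omega,\ a\in A,\ i\ge2.
\end{equation}
By compactness we may assume that $x$ and $a$ tend to $\bar a\in A$ and that $\nabla\lm_i(x)\to\xi$. The functional $\la\xi,\cdot\ra$ is nonnegative on $\Lambda$. It vanishes at $\bar a$, because $\la\nabla\lm_i(x),x\ra=\lm_i(x)\to0$. Hence $\xi$ is normal to $\widehat A$ at $\bar a$, which proves \eqref{tang}.

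Fix a large $R$. For $a\in A$, $y\in E_a$ with $\|y\|\le R$, and small $|s|$, put
\[
r=\mu(s,y)-\lm_1(a+sy)\,b,\qquad\varphi(a,s,y)=\|r\|^2.
\]
The function $\varphi$ is analytic near its zeros. Suppose that $a+sy\in\Omega$. The gradient of $\varphi/2$ with respect to $y\in V$ is a combination of the vectors $\nabla\lm_i(a+sy)$. The coefficients for $i\ge2$ are the components of $r$, and the coefficient for $i=1$ is $-s\la r,b\ra$. By \eqref{grad} and \eqref{tang}, the projection of this gradient onto $E_a$ has norm at least $\|r\|/(2\kappa)$ when $|s|$ is small. By density, Lemma~\ref{nf} applies with the parameters $(a,s)$.

So the zero set of $\varphi$ is a manifold on which $(a,s)$ is a submersion. For small $|s|$ it stays away from $\|y\|=R$, since the norms $\|\lm^a(\cdot)\|$ and $\|\cdot\|$ on $E_a$ are equivalent uniformly in $a$. By Ehresmann's theorem it is a fiber bundle, and we let $Y_s(a)$ be its fibers. The map \eqref{bund} takes values in $M_{(1,sb)}$. Each point of $M_{(1,sb)}$ lies within $\kappa s\|b\|$ of $A$, so the tubular neighborhood theorem for $\widehat A$ provides a smooth inverse.
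\end{proof}

We turn to the convex geometry of $A$. For distinct $a,b\in A$, we call $A\cap F(a+b)$ the \emph{line} through $a$ and $b$.

\begin{Proposition}[lines and tangential projection]\label{line}
Let $a,b\in A$ be distinct, and let $L$ be the span of $F(a+b)$.
\begin{itemize}
\item[\rm(a)] We have $\rank(a+b)=2$, and all elements of $L$ have rank at most $2$. The line through $a$ and $b$ is a sphere of dimension $\dim L-2$. The quadratic form $\Delta(x)=2\|x\|^2-(\tr x)^2$ is nonnegative on $L$ and equals $(\lm_1-\lm_2)^2$ on $F(a+b)$. Its kernel in $L$ has dimension at most one.
\item[\rm(b)] For $x\in\Lambda$ we have $x\in\Lambda^a$ and $\rank^ax=\rank(x+a)-1$.
\item[\rm(c)] Projection onto $E_a$, followed by normalization, defines a continuous semialgebraic map $\pi_a:A\setminus\{a\}\to A^a$. Each of its fibers lies in a line through $a$.
\end{itemize}
\end{Proposition}

\begin{proof}
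Since $\|a+b\|<2=\tr(a+b)$, the rank of $a+b$ is $2$. The condition $\rank x\le2$ is algebraic, so it extends from $F(a+b)$ to $L$. If $x\in L$ has eigenvalues $\alpha,\beta,0,\ldots,0$, then $\Delta(x)=(\alpha-\beta)^2$. This form is positive definite on the traceless elements of $L$. The line equals $\{x\in L\mid\tr x=1=\|x\|\}$, which is a sphere. This proves (a).

Let $x\in\Lambda$. By \eqref{inter}, $x\in\Lambda^a$. The polynomials $p(x+ze)$ and $p_a(x+ze)$ have nonnegative coefficients, and by \eqref{inter} the order of the second at $z=0$ is at most that of the first. Hence their sum $p(x+a+ze)$ has the same order as $p_a(x+ze)$. This is (b).

By (a) and (b), $\rank^ab=1$, so $\pi_a$ is well defined. If $\pi_a(b)=\pi_a(b')$, then $\rank(a+b+b')=2$ by (b). Proposition~\ref{basic}(d) gives $b'\in F(a+b)$.
\end{proof}

The last result of this section translates irreducibility into topology.

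\begin{Theorem}[connectedness]\label{conn}
Let $p$ be regular and irreducible, with $d\ge3$. Then $\Omega$ has at most two components. If $b\in\R^d_\dn$ has two equal components, then $M_b$ is connected. The manifolds $A$ and $S_2,\ldots,S_{d-1}$ are connected.
\end{Theorem}

\begin{proof}
Let $\mathcal C$ be the set of components of $\Omega$. For $1\le i\le d-1$ put
\[
\Omega_i=\{x\mid\lm_j(x)>\lm_{j+1}(x)\text{ for all }j\ne i\},
\]
and call the closed submanifold $\Omega_i\setminus\Omega$ of $\Omega_i$ the $i$th wall. By Proposition~\ref{level}(a) and the path lifting \eqref{lift}, each component $O$ of $\Omega_i$ contains exactly one component of this wall. A tubular neighborhood of that component shows that $O$ contains one or two members of $\mathcal C$, and that every normal sphere of the wall in $O$ meets exactly these members. Let $\sigma_i:\mathcal C\to\mathcal C$ exchange them when there are two and fix the member when there is one.

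The involutions $\sigma_i$ generate a transitive group. Indeed, by Theorem~\ref{unif}(b), the complement of $\bigcup_i\Omega_i$ lies in the frontier of the union of the walls. This union is semialgebraic of dimension at most $n-1$, so its frontier has dimension at most $n-2$. Hence $\bigcup_i\Omega_i$ is connected, which gives transitivity.

Fix $a\in A$, and define $\mathcal C^a$ and $\sigma^a_i$ in the same way for the regular polynomial $p_a$. Let $D\in\mathcal C^a$ and $y\in D$. For small $t>0$ the points $y\pm a/t$ lie in components $\phi_\pm(D)\in\mathcal C$, which do not depend on $y$.

We claim that $\phi_+=\phi_-$. Since $p$ is irreducible, the resultant in $z$ of $p(y-ze)$ and $p_a(y-ze)$ is a nonzero polynomial in $y$. Take $y\in\Omega^a$ at which it does not vanish. A multiple eigenvalue of $y+ta$ would be a root of $p_a(y-ze)$ by \eqref{inter}, and then a root of $p(y-ze)$ by \eqref{aff}. So the whole line $y+\R a$ lies in $\Omega$. Such points $y$ are dense. Therefore $\phi_+=\phi_-=:\phi$, and $\phi$ is onto.

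For $1\le i\le d-2$, apply Proposition~\ref{pers}(a) to a normal sphere of the $i$th wall of $p_a$ that meets $D$ and $\sigma^a_iD$. The two signs of $t$ give
\[
\sigma_i\phi(D)=\phi(\sigma^a_iD)=\sigma_{i+1}\phi(D).
\]
Thus $\sigma_1=\cdots=\sigma_{d-1}$. By transitivity, $\mathcal C$ has at most two elements and each $\Omega_i$ is connected.

If $b_i=b_{i+1}$, then $\Omega_i$ is a dense subset of $O_b$. So $O_b$ and its retract $M_b$ are connected. Finally, \eqref{lift} joins any point of $S_j$, within $S_j$, to the connected set $M_{(1,\ldots,1,0,\ldots,0)}$ with $j$ ones.
\end{proof}

\section{Classification of Regular Polynomials}\label{s5}

In the next three propositions, $p$ is regular and irreducible and $d\ge3$. Theorem~\ref{conn} allows us to define integers $k,m\ge0$ by
\[
k=\dim A,\qquad m+1=\operatorname{codim}S_2.
\]
By Propositions~\ref{der} and \ref{pers}(a), for every $a\in A$,
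\begin{equation}\label{km}
n=k+1+\dim E_a,\quad\text{and }S^a_2\text{ has codimension }m+1\text{ at each of its points.}
\end{equation}
We write $G=\{x\mid\lm_1(x)>\lm_2(x)\}$. By Proposition~\ref{level}(a), the inclusion of $A$ in $G$ is a homotopy equivalence. We begin with the main estimate.

\begin{Proposition}[dimension of the rank-one manifold]\label{dim}
Suppose that $(d,k)\ne(3,0)$ and that, for some $a\in A$, the polynomial $p_a$ is the determinant of a simple Euclidean Jordan algebra. Then $m\ge1$, $H^m(A)\ne0$, and $k\ge m(d-1)$.
\end{Proposition}

\begin{proof}
By \eqref{codim} and \eqref{km}, the Peirce constant of the algebra is $m$. In particular $m\ge1$.

\emph{Step 1: a linking class.} The complement of $G$ is $S_2\cup\cdots\cup S_d$. For $j\le d-1$ the manifold $S_j$ is connected, so by Proposition~\ref{pers}(a) its codimension is given by \eqref{codim}. The line $S_d=\R e$ has codimension $k+d-1+m\binom{d-1}2$. Since $(d,k)\ne(3,0)$, all of $S_3,\ldots,S_d$ have codimension at least $m+3$. By general position, $G$ is $(m-1)$-connected and the open set $G'=G\cup S_2$ is $(m+1)$-connected.

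Because $H^{m+1}(G')=0$, the Thom class of $S_2$ in $H^{m+1}(G',G)$ is the coboundary of a class $\omega\in H^m(G)$. This class takes the value $1$ on every normal sphere of $S_2$.

\emph{Step 2: a nonzero power.} For small $s>0$, consider the map
\[
\iota:A^a\to G,\qquad\iota(y)=y-a/s.
\]
Take the spheres $\Sigma_t$ of Proposition~\ref{pers}(a) with $I=\{1,2\}$. The sphere $\Sigma_0$ can be deformed into $A^a$ within $\{\lm^a_1>\lm^a_2\}$, by Proposition~\ref{level}(a) for $p_a$. This deformation takes place in a compact set. Hence, for small $s$, the normal sphere $\Sigma_{-s}-a/s$ of $S_2$ is homotopic in $G$ to a map that factors through $\iota$. So $\iota^*\omega\ne0$, that is, $\iota^*\omega$ is the generator $\zeta$ in \eqref{proj}. With $\eta=\omega^{d-2}$ we obtain
\begin{equation}\label{eta}
\la\iota^*\eta,[A^a]\ra=1.
\end{equation}
Therefore $H^m(A)\ne0$ and $H^{m(d-2)}(A)\ne0$. Poincar\'e duality gives $H^{k-m(d-2)}(A)\ne0$. As $A$ is $(m-1)$-connected, either $k\ge m(d-1)$ or $k=m(d-2)$.

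\emph{Step 3: parity.} Suppose that $k=m(d-2)$. Then $\eta$ restricts to the generator of $H^k(A)$. Let $\nu(x)=-x$, and consider the compact manifolds
\[
N_s=M_{(1,0,\ldots,0,-s)}\subset G\cap\nu(G),\qquad s>0.
\]
Lemma~\ref{nf}, applied to $\|\lm(x)-(1,0,\ldots,0,-s)\|^2$ with the parameter $s$, and Ehresmann's theorem show that they are all isotopic in $G\cap\nu(G)$.

For small $s$, Proposition~\ref{pers}(b) with $b=(0,\ldots,0,-1)$ presents $N_s$ as a fiber bundle over $A$. Its fiber over $a$ is diffeomorphic to $M^a_b=-A^a$, so $\dim N_s=2k$. Shrinking $y$ to $0$ in \eqref{bund} shows that the inclusion $N_s\to G$ is homotopic to the bundle projection. Hence $\eta|_{N_s}$ is Poincar\'e dual to a fiber. Moreover, \eqref{bund} shows that the restriction of $\nu$ to the fiber over $a$ is homotopic to $\iota$ as a map into $G$. By \eqref{eta},
\begin{equation}\label{odd}
\la\eta\smile\nu^*\eta,[N_s]\ra=1.
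\end{equation}
This holds for small $s$, and therefore for $s=1$.

On $N_1$, however, $\nu$ is an involution without fixed points. For such an involution, a product $\eta\smile\nu^*\eta$ is always the pullback of a class on the quotient, namely the multiplicative transfer of $\eta$; compare \cite[Chapter~VII]{br}. The map $N_1\to N_1/\nu$ has degree $0$ modulo $2$. So the left side of \eqref{odd} vanishes for $s=1$, a contradiction.
\end{proof}

This lower bound is exactly what is needed to produce an open set of elements with spectral decompositions.

\begin{Proposition}[construction of the Jordan algebra]\label{jordan}
Suppose that $(d,k)\ne(3,0)$ and that, for every $a\in A$, the polynomial $p_a$ is the determinant of a simple Euclidean Jordan algebra. Then $p$ is the determinant of a simple Euclidean Jordan algebra with unit $e$.
\end{Proposition}

\begin{proof}
All the algebras $E_a$ have Peirce constant $m$. Let $f$ be a finite sum of elements of $A$ with the largest possible rank $r$. By Proposition~\ref{basic}(d), $A\subset F(f)$. We claim that $r=d$.

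By Proposition~\ref{dim}, $0<m<k$ and $H^m(A)\ne0$. So $A$ is neither a point nor a sphere. Hence $A$ is not a line, and $r\ge3$. Given a line $\ell$, choose $c\in A\setminus\ell$. Two distinct points of $\ell$ generate the face that defines $\ell$, so $\pi_c$ is injective on $\ell$ by Proposition~\ref{line}(c). By Proposition~\ref{line}(b), $\pi_c(\ell)$ consists of primitive idempotents in a face of rank two, and these form an $m$-sphere. Thus every line has dimension at most $m$.

Now fix $a\in A$. The fibers of $\pi_a$ have dimension at most $m$. Its image consists of primitive idempotents in the face generated by $f$ in $E_a$, which has rank $\rank(f+a)-1=r-1$. Therefore $k\le m+m(r-2)$. Together with $k\ge m(d-1)$, this gives $r=d$.

By Proposition~\ref{basic}(d), we can consequently choose $d$ elements of $A$ one at a time, raising the rank of their sum at each step. Their sum is interior to $\Lambda$. So the set
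\[
\mathcal D=\Big\{(c,\alpha)\in\widehat A^{\,d}\times\R^d\ \Big|\ \sum_ic_i\in\operatorname{int}\Lambda,\ \alpha_1>\cdots>\alpha_d\Big\}
\]
is a nonempty manifold of dimension $d(k+2)$; here again $\widehat A$ is the set of positive multiples of elements of $A$. Define
\[
\Gamma:\mathcal D\to V\times V,\qquad\Gamma(c,\alpha)=\Big(\sum_ic_i,\ \sum_i\alpha_ic_i\Big).
\]
This map is injective. Indeed, if $\Gamma(c,\alpha)=(e',x)$, then Proposition~\ref{frame}(a), applied to $p/p(e')$ and the direction $e'$, recovers $\alpha$ and $c$ as the eigenvalues of $x$ and their gradients. On the other hand, $n=k+d+m\binom{d-1}2$ by \eqref{km}. Hence
\[
\dim\mathcal D-2n=(d-2)\big(k-m(d-1)\big)\ge0.
\]
By invariance of domain, equality holds and $\Gamma(\mathcal D)$ is open.

Fix a point $(e',x)$ of this image. All points near $x$ lie in spans of frames with sum $e'$. By Proposition~\ref{frame}(b), $p/p(e')$ is the determinant of a Euclidean Jordan algebra with unit $e'$. The algebra is simple because $p$ is irreducible. The quadratic representation of $e^{1/2}$ maps $e'$ to $e$ and multiplies the determinant by a constant \cite{fk}. Transporting the product by this map gives an algebra with unit $e$ and determinant $p$.
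\end{proof}

It remains to show that reducible or exceptional derivatives lead to nothing new.

\begin{Proposition}[exceptional derivatives]\label{exc}
Let $a\in A$. Suppose that each irreducible factor of $p_a$ is either the determinant of a simple Euclidean Jordan algebra or a unimodal cubic. If $p_a$ itself is not the determinant of a simple algebra, then $(d,k)=(3,0)$.
\end{Proposition}

\begin{proof}
By Proposition~\ref{split}, the factors of $p_a$ depend on independent variables. If there are at least two factors, then $S^a_2$ has codimension one at the points where the two top eigenvalues come from different factors. By \eqref{km}, $m=0$, and $S^a_2$ has codimension one everywhere. A Jordan factor of degree at least two would give a larger codimension. A unimodal factor in $n'$ variables gives codimension $n'-2$. So each factor is linear or is a cubic in three variables, and $\dim E_a=d-1$. This leaves two cases:
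\begin{itemize}
\item[(i)] $p_a$ is reducible, $m=0$ and $n=k+d$;
\item[(ii)] $p_a$ is a unimodal cubic, $d=4$ and $n=k+m+4$.
\end{itemize}
In both cases $A^a$ is finite. If $k\ge1$, then $A\setminus\{a\}$ is connected and $\pi_a$ is constant. By Proposition~\ref{line}, $A$ is then a single line. It is a $k$-sphere in a face $F$ of rank two, whose span $L$ has dimension $k+2$.

\emph{Case} (i). Suppose that $k\ge1$. The sphere $A$ is not contractible in $G$, so its convex hull contains a point of $S_2$. At this point the Hessian of $(\lm_1-\lm_2)^2$ has rank $m+1=1$. Its restriction to $L$ is the Hessian of $\Delta$, which has rank at least $k+1$ by Proposition~\ref{line}(a). This is a contradiction. So $k=0$ and $n=d$.

For strictly decreasing $b$, the set $M_b$ is now finite. It is a deformation retract of $\Omega$, so it has at most two points by Theorem~\ref{conn}. By Proposition~\ref{pers}(b), the same bound holds for $M^a_{b'}$ whenever $b'\in\R^{d-1}$ is strictly decreasing. But if $p_a$ has a proper factor of degree $j\ge1$, the components of $b'$ can be distributed between this factor and its cofactor in $\binom{d-1}j\ge d-1$ ways. Each way gives a different point of $M^a_{b'}$. Hence $d=3$.

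\emph{Case} (ii). We show that this case does not occur. The set
\[
Z=-S_2=\{x\mid\lm_2(x)>\lm_3(x)=\lm_4(x)\}
\]
is a connected analytic manifold of dimension $k+3$. It contains $B=M_{(1,1,0,0)}$. The manifold $B$ is connected by Theorem~\ref{conn}, and the involution $x\mapsto e-x$ acts on it without fixed points. So $\dim B\ge1$.

Suppose that $k=0$. The points $sx+te$ with $x\in B$, $s>0$ and $t\in\R$ then fill an open subset of $Z$. So the analytic function $(\lm_1-\lm_2)^2$ vanishes on all of $Z$. This is impossible, since $M_{(2,1,0,0)}$ is a nonempty subset of $Z$.

Suppose that $k\ge1$. Then $\operatorname{ri}F+\R e$ is a subset of $Z$ of dimension $k+3$. By analyticity, $Z\subset L+\R e$. Write $x\in B$ as $x=l+te$ with $l\in L$. Since $\rank l\le2$, we have $t\in\{0,1\}$. Thus $x$ or $e-x$ belongs to $B\cap L$. The points of $B\cap L$ have trace $2$ and lie in the kernel of $\Delta|_L$, so there is at most one of them. This contradicts $\dim B\ge1$.
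\end{proof}

We can now prove the main result of the paper.

\begin{Theorem}[classification]\label{main}
Let $p$ be a complete hyperbolic polynomial with respect to $e$, with $p(e)=1$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For every closed symmetric set $\Theta\subset\R^d$, the constraint qualification \eqref{cq} holds, with some constant, around each point of $\lm^{-1}(\Theta)$.
\item[\rm(b)] There are decompositions $V=V_1\oplus\cdots\oplus V_r$ and $e=e_1+\cdots+e_r$, with $e_j\in V_j$, such that
\[
p(x_1+\cdots+x_r)=p_1(x_1)\cdots p_r(x_r)\qquad(x_j\in V_j).
\]
Each $p_j$ is either the determinant of a simple Euclidean Jordan algebra on $V_j$ with unit $e_j$, or a unimodal cubic with respect to $e_j$.
\end{itemize}
In this case \eqref{cq} holds for all $x$ and all nonempty symmetric sets with a single constant. The least such constant is $1$ if $p$ is the determinant of a Euclidean Jordan algebra. Otherwise it is at least $3$, and this bound is attained.
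\end{Theorem}

\begin{proof}
By Theorem~\ref{unif}, (a) means that $p$ is regular. The implication (b)$\Rightarrow$(a) and the statements about the constant follow from Proposition~\ref{split}, Proposition~\ref{frame}(a) and Example~\ref{cubic}.

We prove that regularity implies (b) by induction on $d$. By Proposition~\ref{split} we may assume that $p$ is irreducible. If $d=1$, then $V=\R$. If $d=2$, then $p=t^2-|u|^2$ in suitable coordinates, which is the determinant of a spin factor.

Let $d\ge3$. If $(d,k)=(3,0)$, then the connected manifold $A$ is a point, and $p$ is a unimodal cubic by Example~\ref{cubic}. Otherwise, let $a\in A$. The polynomial $p_a$ is regular by Proposition~\ref{der}, so the induction hypothesis applies to its irreducible factors. By Proposition~\ref{exc}, $p_a$ is the determinant of a simple Euclidean Jordan algebra. Since $a$ was arbitrary, Proposition~\ref{jordan} completes the induction.
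\end{proof}

The Koecher--Vinberg theorem \cite{fk} derives a Jordan algebra from homogeneity and self-duality of a cone. The results of \cite{ca,tk} derive it, in degree three, from a differential equation, namely \eqref{cubreg} with equality and $\kappa=1$. Theorem~\ref{main} derives it from a local error bound. The theorem also shows that the exact distance formula of \cite{dlms} is forced as soon as \eqref{cq} holds uniformly with a constant below $3$.

Our first application concerns a second-order transfer principle. A function $f$ satisfies the \emph{quadratic growth condition} at $\bar x\in\operatorname{argmin}f$ if, for some $c>0$,
\[
f(x)\ge f(\bar x)+c\,\dist(x,\operatorname{argmin}f)^2\quad\text{for all }x\text{ near }\bar x.
\]

\begin{Corollary}[transfer of quadratic growth]
A complete hyperbolic polynomial has the form in Theorem~{\rm\ref{main}(b)} if and only if the following holds. Whenever a lower semicontinuous symmetric function $\theta$ satisfies the quadratic growth condition at $\lm(\bar x)$, the function $\theta\circ\lm$ satisfies it at $\bar x$.
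\end{Corollary}

\begin{proof}
Put $\Theta=\operatorname{argmin}\theta$. If $\lm(\bar x)\in\Theta$, then $\operatorname{argmin}(\theta\circ\lm)=\lm^{-1}(\Theta)$, and \eqref{cq} transfers the growth condition. Conversely, the transfer for $\theta=\dist(\cdot,\Theta)^2$ is condition (a) of Theorem~\ref{main} for the set $\Theta$.
\end{proof}

The next application concerns structured matrices. By the formula of \cite{dlms}, the right side of \eqref{cq} is then a multiple of the unstructured distance to a spectral set.

\begin{Corollary}[linear spaces of symmetric matrices]
Let $\mathcal V\subset\Sym^d$ be a subspace containing the identity. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For every closed spectral set $C\subset\Sym^d$ and every $\bar X\in C\cap\mathcal V$, there is $\kappa$ such that $\dist(X,C\cap\mathcal V)\le\kappa\dist(X,C)$ for all $X\in\mathcal V$ near $\bar X$.
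\item[\rm(b)] In some orthonormal basis, $\mathcal V$ is a block diagonal direct sum $\mathcal V_1\oplus\cdots\oplus\mathcal V_r$. Each $\mathcal V_j$ is either a full space $\Sym^{d_j}$, or a subspace of $\Sym^3$ that contains the identity and on which the determinant is a unimodal cubic.
\end{itemize}
\end{Corollary}

\begin{proof}
Condition (a) is Theorem~\ref{main}(a) for $p=\det|_{\mathcal V}$ and $e=I$. So (b) implies (a). Conversely, take the decomposition of Theorem~\ref{main}(b), and put $d_j=\deg p_j$. The matrix $e_j$ has $d_j$ eigenvalues equal to $1$ and all others equal to $0$. Since $\sum_je_j=I$, the $e_j$ are mutually orthogonal projections. For $X\in V_j$ and large $c$ we have $ce_j\pm X\succeq0$, so $X$ is supported on the range of $e_j$. Thus $V_j$ is a subspace of a diagonal block $\Sym^{d_j}$. A simple Euclidean Jordan algebra of rank $d_j$ has dimension at least $\dim\Sym^{d_j}$, so each Jordan factor fills its block.
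\end{proof}

For example, let $\mathcal V$ consist of the matrices with arbitrary diagonal whose off-diagonal entries are supported on the edges of a graph. Each diagonal matrix unit has rank one, and so belongs to one of the spaces $\mathcal V_j$. A block of size three then contains three of these units and cannot be unimodal. Hence (a) holds exactly when the graph is a disjoint union of complete graphs. In particular, it fails for tridiagonal matrices of every order $d\ge3$.

Finally, we record that the chain rules of \cite[Theorems~3.5 and 4.7]{ms} extend to the whole class in Theorem~\ref{main}. By Rellich's theorem \cite{aklm}, the roots of an analytic one-parameter family of monic real-rooted polynomials can be labeled analytically. Therefore
\begin{equation}\label{exp}
\lm\big(x+th+\tfrac12t^2w\big)=\lm(x)+t\lm'(x;h)+\tfrac12t^2\lm''(x;h,w)+o(t^2)\quad\text{as }t\dn0.
\end{equation}
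The subderivative and the parabolic subderivative of a function $f$ are
\begin{align*}
\mathrm df(x)(h)&=\liminf_{t\dn0,\ h'\to h}\frac{f(x+th')-f(x)}t,\\
\mathrm d^2f(x)(h\,|\,w)&=\liminf_{t\dn0,\ w'\to w}\frac{f(x+th+\frac12t^2w')-f(x)-t\,\mathrm df(x)(h)}{\frac12t^2}.
\end{align*}

\begin{Corollary}[chain rules for spectral functions]
Let $p$ have the form in Theorem~{\rm\ref{main}(b)}. Let $\theta:\R^d\to[-\infty,\infty]$ be symmetric and finite at $\lm(x)$. Then
\[
\mathrm d(\theta\circ\lm)(x)(h)=\mathrm d\theta(\lm(x))\big(\lm'(x;h)\big).
\]
If this value is finite, then for all $w\in V$,
\[
\mathrm d^2(\theta\circ\lm)(x)(h\,|\,w)=\mathrm d^2\theta(\lm(x))\big(\lm'(x;h)\,\big|\,\lm''(x;h,w)\big).
\]
\end{Corollary}

\begin{proof}
The inequalities ``$\ge$'' follow from \eqref{exp} and the Lipschitz continuity of $\lm$. For the converse, let $t_j\dn0$ and $z_j\to\lm'(x;h)$. The vector $b_j=\lm(x)+t_jz_j$ is within $o(t_j)$ of $\lm(x+t_jh)$. The uniform estimate \eqref{cq} gives $h_j\to h$ such that $\lm(x+t_jh_j)$ is a permutation of $b_j$. The two difference quotients along these sequences coincide, which proves the first formula.

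Similarly, if $z_j\to\lm''(x;h,w)$, then $b_j=\lm(x)+t_j\lm'(x;h)+\frac12t_j^2z_j$ is within $o(t_j^2)$ of $\lm(x+t_jh+\frac12t_j^2w)$. So there are $w_j\to w$ such that $\lm(x+t_jh+\frac12t_j^2w_j)$ is a permutation of $b_j$. This proves the second formula.
\end{proof}

\section{Conclusion and Future Research}

We have determined how far the automatic constraint qualification for spectral sets extends among hyperbolic polynomials. It holds for Euclidean Jordan algebras, for unimodal cubics and for their products, and it fails for every other hyperbolic polynomial.

Two questions are left open. First, our theorem concerns all closed symmetric sets, including nonconvex ones. Smaller classes of sets, such as the prox-regular ones, may admit more polynomials. Second, one can require \eqref{cq} only for sets whose sorted elements lie in the range of $\lm$. This weaker property is shared by the singular values of rectangular matrices and by all complete products of linear forms. We do not know whether it admits a classification for irreducible polynomials.

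\end{document}
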